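# The Worst-Case Cost of Stepwise and Mixture Gatekeeping for Hierarchically Ordered Hypothesis Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatekeeping strategies for ordered hypothesis families take two main forms. Stepwise procedures, such as family-based graphs, pass significance levels along as hypotheses are rejected. Mixture procedures divide the level among the families separately for each intersection hypothesis. We measure what each form can lose by the level it needs in order to make every rejection of a given level-$\alpha$ procedure. All procedures are monotone in the $p$-values, and level $\alpha$ means strong control of the familywise error rate (FWER) under arbitrary dependence.

For large $m$, we construct a level-$\alpha$ Bonferroni mixture for $m$ families such that any stepwise procedure making all its rejections has FWER at least $1-\exp(-\alpha m^{1-o(1)})$, even for independent $p$-values. Here stepwise means that the rejections do not change when the accepted $p$-values are replaced by 1. In contrast, consider any level-$\alpha$ procedure whose decisions in each family ignore later families. If the families have at most $s$ hypotheses each, a mixture at level $12\alpha\sqrt{m(1+\log s)}$ makes all its rejections, and a factor of order $\sqrt m$ can be necessary for small $\alpha$. With one hypothesis per family, no ordering restriction is needed, and the worst-case factor over all levels is $(1+o(1))\sqrt m$.

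## 1 Introduction

The objectives of a confirmatory trial are usually ranked, and its hypotheses are grouped into families that follow this ranking. Gatekeeping procedures control the FWER while letting results in earlier families determine how later families are tested. The basic examples are serial gatekeeping (Westfall and Krishen, 2001) and parallel gatekeeping (Dmitrienko et al., 2003).

More elaborate strategies have developed along two lines. The *mixture* procedures of Dmitrienko and Tamhane (2011, 2013) apply the closure principle. For each intersection hypothesis they run one local test in each family, and with Bonferroni mixing the error rates of these tests add up to at most $\alpha$. *Stepwise* procedures avoid the exponentially many intersections. They include the multistage procedure of Dmitrienko et al. (2008), the graphs of Bretz et al. (2009), and the family-based graphs of Qiu, Yu and Guo (2018). In the last of these, each family is tested once, and its accepted set determines through an error rate function how much level moves forward. Qiu, Guo and Sarkar (2016) give a version with retesting.

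Qiu, Yu and Guo observe that stepwise procedures tend to be less flexible than mixtures, and they propose their graphs as a transparent way to handle complex logical relationships. This raises two questions. Can every mixture be replaced by a stepwise procedure at a modest cost? And how much is lost by the step that the two approaches share, namely adding up error rates across families?

Earlier work identifies settings in which nothing is lost. Stepwise forms exist for Bonferroni parallel gatekeeping (Dmitrienko et al., 2006) and for closed Bonferroni tests with monotone weights (Hommel et al., 2007; see also Goeman and Solari, 2010). For two families, Dmitrienko et al. (2011) show that mixtures can be more powerful than multistage procedures and give conditions under which they agree. Gordon and Salzman (2008) prove optimality of Holm's procedure within a class of step-down procedures. It is also known that one may restrict attention to closed tests (Goeman et al., 2021), and for FWER control to consonant ones (Romano et al., 2011). Those results place no restriction on the form of the intersection tests. Vovk et al. (2022) describe admissible tests of a single intersection under arbitrary dependence. To our knowledge, the worst-case loss of the stepwise and mixture forms has not been determined.

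We answer both questions for monotone procedures that are valid under arbitrary dependence. The loss is the factor by which the level must be raised to reproduce all rejections of a given procedure, in the worst case over procedures and levels. For $m$ families with one hypothesis each, the factor is $m^{1-o(1)}$ for the stepwise form and $(1+o(1))\sqrt m$ for the mixture form. Testing every hypothesis at level $\alpha$ without adjustment costs a factor of at most $m$. Thus, in the worst case, no stepwise method does much better than ignoring multiplicity, even when the procedure to be reproduced is a Bonferroni mixture. For families of size at most $s$ tested in a single forward pass, the square-root law for mixtures persists up to a factor of order $\sqrt{1+\log s}$.

Section 1.1 gives two motivating examples, and Section 1.2 sets up the notation. Section 2 states the main results. Section 3 presents two case studies, and Section 4 discusses limitations. The proofs of the theorems are in the Appendix.

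### 1.1 Heuristics

Consider five ordered hypotheses, and let $c=\alpha/2$. Reject $H_1$ if $p_1\le c$. For $i=2,3,4$, reject $H_i$ if $p_{i-1}$ and $p_i$ are both at most $c$. Reject $H_5$ if $p_1,p_4,p_5$ are all at most $c$. Each claim needs support from earlier comparisons, but the supporting hypotheses need not themselves be rejected. The support relations form a five-cycle, so any three hypotheses include one that supports another. Step 1 of Appendix A.1 shows that, for this reason, a closed Bonferroni test at level $\alpha$ makes all these rejections.

Suppose that a stepwise procedure also makes them. At $p=(1,c,c,1,1)$ it rejects $H_3$, and there are two possibilities.

- It rejects $H_2$ as well. Then let $H_1,H_2,H_4$ be true and set $p_3=p_5=0$.
- It accepts $H_2$, and therefore still rejects $H_3$ when $p_2$ is raised to 1. Then let $H_2,H_3,H_5$ be true and set $p_1=p_4=0$.

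In either case, each of three true nulls is rejected whenever its $p$-value is at most $\alpha/2$. With $\alpha=0.05$ and independent uniform null $p$-values, the FWER exceeds $0.073$.

The second example concerns the splitting of the level. For even $m$, the test of Rüger (1978) rejects an intersection of $m$ hypotheses when at least half of the $p$-values are at most $\alpha/2$. It has level $\alpha$. A weighted Bonferroni test that rejects whenever it does needs more than $m/2$ thresholds of at least $\alpha/2$. For a single intersection test, splitting can therefore cost a factor of order $m$. We will see that for a multiple testing procedure with *strong* FWER control, the cost is only of order $\sqrt m$.

### 1.2 Basic Notation and Framework

The hypotheses $H_i$, $i\in V$, are divided into ordered nonempty finite families $F_1,\ldots,F_m$. A *procedure* is a map $R$ that assigns to each $p\in[0,1]^V$ the set $R(p)\subseteq V$ of rejected hypotheses. Procedures are Borel measurable, except that the mixtures constructed in Theorem 2.3 are only shown to be universally measurable. The following condition is assumed throughout.

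**Condition 1.1 (Monotonicity).** If $p\le p'$ coordinatewise, then $R(p)\supseteq R(p')$.

**Familywise error rate.** A random $p$-value $P_i$ is *valid* if $\Pr\{P_i\le u\}\le u$ for all $u\in[0,1]$. We write
$$\mathrm{FWER}(R)=\sup \Pr\{R(P)\cap T\ne\emptyset\}.$$
The supremum is over all sets $T\subseteq V$ of true nulls and all joint laws of $P$ under which $P_i$ is valid for every $i\in T$. We always take $0<\alpha<1$. A procedure $R'$ *dominates* $R$ if $R'(p)\supseteq R(p)$ for every $p$.

**Definition 1.1 (Single pass).** A procedure is *single-pass* if, for every $j$, its decisions in $F_j$ depend only on the $p$-values in $F_1,\ldots,F_j$.

This is the independence condition of the gatekeeping literature.

**Definition 1.2 (Stepwise procedure).** A procedure is *stepwise* if $R(p)$ is unchanged when the $p$-values of all hypotheses outside $R(p)$ are replaced by 1.

*Remark 1.1.* The class contains the usual step-down and step-up procedures and all sequentially rejective weighted Bonferroni procedures with monotone weights, including graphs with cycles. It also contains the family-based graphs whose local procedures are Bonferroni, fixed-sequence, Holm, Hochberg or their truncated versions, with the usual error-rate bounds. Indeed, raising accepted $p$-values to 1 changes no accepted set, and hence no transferred level. Local procedures that use accepted $p$-values, such as closed Simes tests in larger families, fall outside the definition.

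**Definition 1.3 (Mixture procedure).** For each nonempty $I\subseteq V$ and each $j$ with $I_j=I\cap F_j\neq\emptyset$, let $D_j(I)\subseteq[0,1]^{I_j}$ be a rejection region that is closed under lowering coordinates. Its *size* $e_j(I)$ is the supremum of its probability over all joint laws of valid $p$-values. Reject the intersection hypothesis $H_I$ if $p_{I_j}\in D_j(I)$ for some $j$. Reject $H_i$ if every $H_I$ with $i\in I$ is rejected. This is a *mixture procedure with budget $B$* if
$$\sum_j e_j(I)\le B\qquad\text{for every } I.$$

Such a procedure has FWER at most $B$. The definition follows the Bonferroni mixing of Dmitrienko and Tamhane, but it lets the local tests be chosen freely for each intersection. If $|I_j|=1$, the region $D_j(I)$ is empty or an interval starting at 0, and its size is its length. With one hypothesis per family, mixtures are therefore the closed weighted Bonferroni procedures.

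We use two simple facts. First, a mixture dominates $R$ if and only if
$$R(p)\cap I\ne\emptyset\ \Longrightarrow\ H_I\text{ is rejected at }p,\qquad\text{for all } I \text{ and } p.\tag{1}$$
Second, a mixture is single-pass if each $D_j(I)$ depends on $I$ only through $I_1,\ldots,I_j$. In that case, for $i\in F_j$, it suffices to check the intersections $I\subseteq F_1\cup\cdots\cup F_j$.

## 2 Methodology

Subsection 2.1 treats stepwise procedures. Subsection 2.2 treats mixtures with one hypothesis per family, and Subsection 2.3 allows families of any size.

### 2.1 Stepwise procedures

**Theorem 2.1.** *There is an absolute constant $c_0$ such that the following holds for all sufficiently large $m$, any $m$ families, and any $\alpha$. There is a single-pass mixture procedure $M$ with budget $\alpha$, all of whose intersection tests are weighted Bonferroni tests, such that every stepwise procedure dominating $M$ rejects a true null with probability at least*
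$$1-\exp\left\{-\alpha\, m\, e^{-c_0(\log m)^{3/4}}\right\}$$
*in some configuration where the true-null $p$-values are independent and uniform and the remaining $p$-values are zero.*

The proof is given in Appendix A.1.

Informally, a stepwise procedure can use a hypothesis as support only after rejecting it, and each unsuccessful attempt ties up part of the level. We build gates that can be opened by many different sets of supporting hypotheses. The sets are varied enough that a stepwise search for them soon exhausts its level. They are also few enough that any moderately large set of true nulls closes almost all later gates. Nesting these gates produces the nearly linear loss.

*Remark 2.1.* The exponent of $m$ cannot be improved. If $\mathrm{FWER}(R)\le\alpha$ and $i\in R(p)$, then $p_i\le\alpha$, as one sees by making $H_i$ the only true null. With one hypothesis per family, $R$ is thus dominated by unadjusted testing at level $\alpha$, which is stepwise and has FWER at most $m\alpha$.

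*Remark 2.2.* The theorem holds for all choices of transition coefficients and retesting schemes that yield a stepwise procedure. Since the errors occur under independence, a step-up method cannot avoid them by assuming independent or positively dependent $p$-values.

### 2.2 Mixture procedures with one hypothesis per family

Let each family consist of one hypothesis. Let $\kappa_m$ be the infimum of the numbers $\kappa$ such that, for every $\alpha$, every procedure with FWER at most $\alpha$ is dominated by a mixture with budget $\kappa\alpha$. The procedures need not be single-pass.

**Theorem 2.2.** *For every $m\geq1$,*
$$\sqrt{m+1}-1\ \le\ \kappa_m\ \le\ 2\sqrt m .$$
*Moreover, $\kappa_m/\sqrt m\to1$ as $m\to\infty$.*

The proof is given in Appendix A.2. The lower bound comes from the rule that rejects $H_i$ when
$$p_i+\frac1m\sum_{l=1}^m(p_l-\theta)_+\le\theta,\qquad \theta=\frac{\alpha}{1+\sqrt{m+1}},\tag{2}$$
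where $x_+=\max(x,0)$.

Informally, the upper bound gives about $\sqrt m$ randomly chosen hypotheses thresholds of order $\alpha$. If all of them exceed their thresholds, strong FWER control forces the given procedure to use a threshold of order at most $\alpha/\sqrt m$ for an average remaining hypothesis.

### 2.3 Mixture procedures for general families

For the lower bound we use the following single-pass procedure.

**Algorithm 2.1 (Relaxed gate).**

*Inputs.* A level $\alpha$, an integer $d\ge1$, and one designated hypothesis $H_j$ with $p$-value $p_j$ in each family $F_j$.

*Output.* The rejected designated hypotheses.

*Steps.* For $j=1,\ldots,m$:

- **(S1)** If at least $d$ of $p_1,\ldots,p_{j-1}$ exceed $\alpha/4$, stop.
- **(S2)** Otherwise, reject $H_j$ if $p_j\le\alpha/(4d)$.

Hommel and Kropf (2005) test each hypothesis at level $\alpha/d$ and stop after $d$ acceptances. In Algorithm 2.1, an acceptance counts towards stopping only if its $p$-value exceeds $\alpha/4$, however large $d$ is.

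**Theorem 2.3.** *Suppose that each of the $m$ families has at most $s$ hypotheses.*

*(a) Every single-pass procedure with FWER at most $\alpha$ is dominated by a single-pass mixture procedure with budget*
$$12\,\alpha\sqrt{m(1+\log s)} .$$

*(b) Algorithm 2.1 has FWER at most $\alpha$. For $d=\lfloor\sqrt m\rfloor$, every mixture procedure that dominates it has budget at least $\min\{1,\lfloor\sqrt m\rfloor\,\alpha/4\}$.*

The proof is given in Appendix A.3. In part (a), the given procedure may use the earlier $p$-values in any monotone way, whereas each local test of the mixture sees only its own family.

## 3 Case Studies

The construction behind Theorem 2.1 is probabilistic. The first case gives an explicit design with a polynomial loss. The second shows how the relaxed gate can be combined with a family-based graph.

**Case 3.1.** Let $q$ be prime, and fix pairwise nonparallel nonzero vectors $v_1,\ldots,v_q$ in the plane $\mathbb F_q^2$. There are $m=q^3$ hypotheses $(a,x)$, where $a\in\mathbb F_q^2$ labels a treatment and $x\in\{1,\ldots,q\}$ an endpoint. Order them by endpoint, and arbitrarily within an endpoint. For $i=(b,y)$, let $S_i$ consist of $i$ and all earlier hypotheses, except those $(a,x)$ for which $x<y$ and $a-b$ is a nonzero multiple of $v_x$. Reject $H_i$ when all $p$-values in $S_i$ are at most $\alpha/2$.

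We use the terminology and Step 1 of Appendix A.1. A free triple would have the form $(a,x),(b,y),(c,z)$ with $x<y<z$. Then $c-b$ would be nonzero and parallel to both $v_x$ and $v_y$, which is impossible. The width is thus at most 2, so a Bonferroni mixture with budget $\alpha$ dominates this procedure.

Let $\sigma$ be the idempotent rule of a dominating stepwise procedure, and let $K$ be its width. Call $(b,x)$ *used* if it belongs to $\sigma(S_{(b,y)})$ for some $y>x$. For a line $\ell$ parallel to $v_x$ and $b\in\ell$, such a set $S_{(b,y)}$ meets $\ell\times\{x\}$ only in $(b,x)$. The used elements of $\ell\times\{x\}$ therefore form a free set. It follows that at most $q^2K$ hypotheses are used, and some treatment has at most $K$ of them.

If $i$ is an unused hypothesis of that treatment, then $\sigma(S_i)$ contains $i$ and no other unused hypothesis of that treatment. By idempotence, these hypotheses also form a free set. Hence $q-K\le K$, and the stepwise procedure has FWER at least $1-\exp(-\alpha m^{1/3}/4)$. $\square$

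**Case 3.2.** Suppose that each family has an FWER-controlling local procedure, and fix $\alpha'<\alpha$. Test $F_j$ at level $\alpha'/(4d)$, provided that fewer than $d$ earlier families would retain an accepted hypothesis if tested at level $\alpha'/4$.

A family containing a true null is completely rejected at level $\alpha'/4$ with probability at most $\alpha'/4$. The error bound in Theorem 2.3(b) therefore carries over, with families containing a true null in place of true nulls. The FWER is at most $\alpha'$, and no error rate function is needed. By the Bonferroni inequality, these rejections can be added to those of any valid family-based graph run at level $\alpha-\alpha'$. $\square$

## 4 Conclusions

The two simplifications on which gatekeeping rests have different worst-case costs. For monotone procedures under arbitrary dependence, with one hypothesis in each of $m$ families, adding error rates across families costs a factor asymptotic to $\sqrt m$. Ignoring the $p$-values of accepted hypotheses costs a factor $m^{1-o(1)}$. In particular, no stepwise framework can reproduce all mixture strategies at a comparable level.

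These results concern reproducing every rejection of a given procedure. They do not compare average power, and they are consistent with the good performance of family-based graphs in the examples of Qiu, Yu and Guo (2018). Theorem 2.1 is asymptotic, although Section 1.1 shows a loss with five hypotheses. The upper bounds establish that a mixture exists, but they give no efficient way to compute it.

For larger families, two questions remain open. We do not know whether the factor $\sqrt{1+\log s}$ in Theorem 2.3(a) is needed, or whether its single-pass assumption can be dropped.

## Appendix

### A.1 Proof of Theorem 2.1

A *rule* on a finite set $W$ is a map $\rho:2^W\to2^W$ such that $\rho(S)\subseteq S$, and $\rho(S)\subseteq\rho(S')$ whenever $S\subseteq S'$. We write $\sigma\supseteq\rho$ if $\sigma(S)\supseteq\rho(S)$ for all $S$. We use the following terms.

- The rule is *idempotent* if $\rho(\rho(S))=\rho(S)$ for all $S$.
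- For ordered $W$, it is *forward* if whether $i\in\rho(S)$ depends only on $S\cap\{l:l\le i\}$.
- A set $J$ is *free* for $\rho$ if $i\in\rho((W\setminus J)\cup\{i\})$ for all $i\in J$. Equivalently, each $i\in J$ lies in $\rho(S)$ for some $S$ with $S\cap J=\{i\}$.
- The *width* of $\rho$ is the largest size of a free set.

**Step 1: Reduction to rules.** Let $\rho$ be a forward rule of width at most $k$, where $k\geq1$ and $|W|\le m$. Identify $W$, in order, with one hypothesis from each of the first $|W|$ families. Put
$$R(p)=\rho(\{l\in W:p_l\le\alpha/k\}).$$

Given $I$, scan $I\cap W$ in order. Select $i$ if $i\in\rho(W\setminus B_{<i})$, where $B_{<i}$ is the set selected before $i$. Since $\rho$ is forward, the final selected set $B(I)$ is free, so $|B(I)|\le k$. Reject $H_I$ if $p_l\le\alpha/k$ for some $l\in B(I)$. This defines a single-pass Bonferroni mixture $M$ with budget $\alpha$.

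Suppose that $H_I$ is not rejected, so that $S=\{l\in W:p_l\le\alpha/k\}$ misses $B(I)$. Any $i\in\rho(S)\cap I$ would lie in $\rho(W\setminus B_{<i})$ and hence in $B(I)$. This contradicts $i\in S$. By (1), $M$ dominates $R$.

Now let $R'$ be a stepwise procedure that dominates $R$. If $R'$ ever rejects a hypothesis whose $p$-value is 1, make it the only true null and set the other $p$-values to zero. The error probability is then 1. Otherwise, for $S\subseteq W$ let $p^S$ equal $\alpha/k$ on $S$ and 1 elsewhere, and put $\sigma(S)=R'(p^S)$. Then $\sigma$ is a rule with $\sigma\supseteq\rho$, and Definition 1.2 makes it idempotent.

Let $J$ be free for $\sigma$. Take the $P_i$, $i\in J$, independent and uniform, and all other $p$-values zero. By monotonicity, $R'$ rejects $i\in J$ whenever $P_i\le\alpha/k$. Its error probability is therefore at least
$$1-\exp(-\alpha|J|/k).\tag{3}$$

**Step 2: Construction.** Let $\lambda=\log m$, and set
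$$n=\lceil\lambda^{1/4}\rceil,\quad d=\lceil\lambda^{1/2}\rceil,\quad a=\lfloor m^{1/n}\rfloor,\quad C=\lceil m^{4/d}\rceil,\quad L=\lceil3^d(Cd+3\lambda)\rceil .$$
For $h=0,\ldots,n$, we construct a forward rule $\rho_h$ on an ordered set $W_h$ of size $a^h$ with two properties.

1. The width of $\rho_h$ is at most $(2L)^h$.
2. For every idempotent rule $\sigma\supseteq\rho_h$ and every $Z\subseteq W_h$, some $J\subseteq W_h\setminus Z$ is free for $\sigma$ and satisfies $|J|\ge|W_h\setminus Z|/(1+2ah)$.

For $h=0$, take the identity rule on one point. Given $\rho_h$ with $h<n$, let $W=W_{h+1}$ consist of $a$ consecutive copies $W^1,\ldots,W^a$ of $W_h$. Write $W^{<y}$ for the union of the copies before $W^y$, and $[C]=\{1,\ldots,C\}$. A *box* is a set $Q=A_1\times\cdots\times A_d\subseteq[C]^d$. It is *large* if $|A_t|\ge C/3$ for all $t$.

We choose maps $\pi_y:W^{<y}\to[C]^d$, $y=1,\ldots,a$, such that:

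- **(P1)** each $\pi_y$ is injective;
- **(P2)** for each $L$-element set $X\subseteq W$, there are fewer than $L$ indices $y$ for which $X\subseteq W^{<y}$ and some large box misses $\pi_y(X)$.

Such maps exist. Choose all their values independently and uniformly. Then (P1) fails with probability at most $am^2/(2C^d)\le1/(2m)$. For fixed $X$ and $y$ with $X\subseteq W^{<y}$, some large box misses $\pi_y(X)$ with probability at most
$$2^{Cd}(1-3^{-d})^L\le m^{-3}.$$
These events are independent across $y$. There are at most $m^{2L}$ choices of $X$ and $L$ indices, so (P2) fails with probability at most $m^{-L}$. The two failure probabilities add up to less than 1.

Say that gate $y$ is *open* for $S$ if $\pi_y^{-1}(Q)\subseteq S$ for some large box $Q$. Define the forward rule
$$\rho_{h+1}(S)=\bigcup_{y:\ \text{gate } y\text{ is open for }S}\rho_h(S\cap W^y).$$

**Step 3: Property 1.** Let $J$ be free for $\rho_{h+1}$. Each $J\cap W^y$ is free for $\rho_h$. If $J$ meets $W^y$, then some large box misses $\pi_y(J\cap W^{<y})$. Suppose that $J$ meets $2L$ copies. Taking one element of $J$ from each of the first $L$, together with the indices of the next $L$, contradicts (P2). Hence $|J|\le2L(2L)^h$.

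**Step 4: Each gate has a box of which $\sigma$ uses little.** Fix an idempotent rule $\sigma\supseteq\rho_{h+1}$ and a set $Z\subseteq W$. Let $K$ be the largest size of a subset of $W\setminus Z$ that is free for $\sigma$. Fix $y$. For a box $Q$, put
$$S(Q)=Z\cup W^y\cup\pi_y^{-1}(Q),\qquad Y(Q)=\pi_y^{-1}(Q)\setminus Z,$$
$$U(Q)=\sigma(S(Q))\cap Y(Q),\qquad \Phi(Q)=\{j\in Y(Q):j\in\sigma((W\setminus Y(Q))\cup\{j\})\}.$$
The set $\Phi(Q)$ is free for $\sigma$ and misses $Z$, so $|\Phi(Q)|\le K$.

We compare $U$ with $\Phi$ by symmetry. The argument is in the spirit of the cost-sharing lower bounds of Immorlica et al. (2008), and the boxes play the role of induced matchings in the graphs of Ruzsa and Szemerédi (1978).

Let $A_1,\ldots,A_d$ be independent uniformly random subsets of $[C]$, with product $Q$. Fix $j\in W^{<y}\setminus Z$, and write $\pi_y(j)=(c_1,\ldots,c_d)$. On the event $\pi_y(j)\in Q$, replace each $A_t$ by $([C]\setminus A_t)\cup\{c_t\}$, and call the new box $Q^*$. This map is a probability-preserving involution of that event, and $Q\cap Q^*=\{\pi_y(j)\}$. By (P1), $S(Q)\cap Y(Q^*)=\{j\}$. Thus $j\in U(Q)$ implies $j\in\Phi(Q^*)$. Summing probabilities over $j$ gives
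$$\mathbb E|U(Q)|\le\mathbb E|\Phi(Q)|\le K.$$

By Hoeffding's inequality, $Q$ is large with probability at least $1-de^{-C/18}$, which exceeds $1/2$ for large $m$. Hence there is a large box $Q_y$ for which $U_y=U(Q_y)$ has at most $2K$ elements.

**Step 5: Property 2.** Define a rule on $W^y$ by
$$\sigma_y(S)=\sigma(S\cup Z\cup U_y)\cap S .$$

This rule is idempotent. Indeed, $G=\sigma(S\cup Z\cup U_y)$ is contained in $\sigma_y(S)\cup Z\cup U_y$. Therefore $G=\sigma(G)\subseteq\sigma(\sigma_y(S)\cup Z\cup U_y)$, and intersecting with $\sigma_y(S)\subseteq G$ gives the claim.

It also satisfies $\sigma_y\supseteq\rho_h$. For $S\subseteq W^y$, let $G'=\sigma(S\cup Z\cup\pi_y^{-1}(Q_y))$. Gate $y$ is open for this argument, so $\rho_h(S)\subseteq G'$. Every element of $G'$ outside $S\cup Z$ lies in $Y(Q_y)$ and in $\sigma(S(Q_y))$, and so in $U_y$. Hence $G'=\sigma(G')\subseteq\sigma(S\cup Z\cup U_y)$, which gives $\rho_h(S)\subseteq\sigma_y(S)$.

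Put $Z'=Z\cup U_1\cup\cdots\cup U_a$. By induction, there is a set $J_y\subseteq W^y\setminus Z'$ that is free for $\sigma_y$ and has at least $|W^y\setminus Z'|/(1+2ah)$ elements. Let $J=\bigcup_yJ_y$. Each $i\in J_y$ lies in
$$\sigma\big((W^y\setminus J_y)\cup\{i\}\cup Z\cup U_y\big),$$
and the argument of $\sigma$ meets $J$ only in $i$. So $J$ is free for $\sigma$ and misses $Z$, and
$$K\ge|J|\ge\frac{|W\setminus Z|-2aK}{1+2ah}.$$
Rearranging gives $K\ge|W\setminus Z|/(1+2a(h+1))$. This completes the induction.

**Step 6: Conclusion.** Apply Step 1 to $\rho_n$ with $k=(2L)^n$, and use Property 2 with $Z=\emptyset$. The resulting free set satisfies
$$\frac{|J|}{k}\ge\frac{a^n}{(1+2an)(2L)^n}.$$
Here $a^n\ge2^{-n}m$, $\log(1+2an)=O(\lambda^{3/4})$ and $\log(2L)=O(\lambda^{1/2})$. The right side is therefore at least $m\exp(-c_0\lambda^{3/4})$, and (3) proves the theorem. $\square$

### A.2 Proof of Theorem 2.2

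The following standard coupling observation is also used in Appendix A.3.

**Lemma A.1.** *Let $\mathrm{FWER}(R)\le\alpha$ and $T\subseteq V$. Let $\mu$ be a finite measure concentrated on $\{p:R(p)\cap T\ne\emptyset\}$, with $\mu\{p_i\le u\}\le u$ for all $i\in T$ and $0\le u<1$. Then $\mu$ has total mass at most $\alpha$.*

*Proof.* Otherwise, scale $\mu$ down if necessary so that its mass lies in $(\alpha,1]$, and put the remaining probability on $(1,\ldots,1)$. The $p$-values in $T$ are then valid, and the error probability exceeds $\alpha$. $\square$

**Step 1: Thresholds.** Let $\mathrm{FWER}(R)\le\alpha$. For $y\in[0,\infty)^V$, write $\tilde R(y)=R(\min(\alpha y,1))$, with the minimum taken coordinatewise. In these units, Lemma A.1 reads as follows: a finite measure concentrated on $\{\tilde R(y)\cap T\ne\emptyset\}$, with $\mu\{y_i\le u\}\le u$ for all $i\in T$ and $u\ge0$, has mass at most 1.

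Let $t_i(x)$ be the supremum of the $v\ge0$ such that $\tilde R$ rejects $H_i$ when the $i$th coordinate of $x$ is replaced by $v$, with $\sup\emptyset=0$. This function is nonincreasing and does not depend on $x_i$. It is at most 1, by the lemma with $T=\{i\}$.

Fix $I$, and let $x\ge0$ vanish outside $I$. Reject $H_I$ if $p_i\le\alpha\max\{x_i,t_i(x)\}$ for some $i\in I$. This test satisfies (1). Indeed, if it does not reject, then $p/\alpha\ge x$, so any $i\in R(p)\cap I$ would satisfy $p_i/\alpha\le t_i(x)$, a contradiction. It therefore suffices to find, for each $I$, a vector $x$ with small
$$\operatorname{cost}(x)=\sum_{i\in I}\max\{x_i,t_i(x)\}.$$
We write $t_i(X,u)=t_i(u\mathbf 1_X)$.

**Step 2: The bound $2\sqrt m$.** For $X\subseteq V$ and $u>1$, we claim that
$$\sum_{i\in X}t_i(X,u)\le1.\tag{4}$$
Otherwise, choose a subset of $\{(i,v):i\in X,\ 0\le v<t_i(X,u)\}$ with total length in $(1,u]$. Map $(i,v)$ to the vector $u\mathbf 1_X$ with its $i$th coordinate replaced by $v$. At this vector $H_i$ is rejected. For $l\in X$, the image measure gives $\{y_l\le z\}$ mass at most $z$: if $z<u$, only pairs $(l,v)$ contribute, and if $z\ge u$, the total mass is at most $z$. This contradicts the lemma with $T=X$.

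Next, for each $W\subseteq V$ and integer $k\ge1$, there is $X\subseteq W$ with
$$|X|\le k,\qquad\sum_{i\in W\setminus X}t_i(X,u)\le\frac{|W|}{k+1}.\tag{5}$$
This follows from the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001). If $|W|\le k$, take $X=W$. Otherwise, let $X$ be a uniform $k$-subset of $W$, and let $i$ be uniform in $W\setminus X$. Given $X'=X\cup\{i\}$, the index $i$ is uniform in $X'$, and $t_i(X,u)=t_i(X',u)$. By (4), $\mathbb E\,t_i(X,u)\le1/(k+1)$, which proves (5).

Take $W=I$, $k=\lfloor\sqrt m\rfloor$ and $x=u\mathbf 1_X$. Then $\operatorname{cost}(x)\le ku+m/(k+1)$, which is at most $2\sqrt m$ when $u$ is close enough to 1.

**Step 3: Removing large thresholds.** Fix a positive integer $L$, and put
$$\varepsilon=1/L,\qquad k=\lceil\varepsilon\sqrt m\rceil,\qquad\delta=\varepsilon^{-3}m^{-1/2}.$$
By (5), choose $X_1\subseteq I$ with $|X_1|\le k$ and $\sum_{i\in I\setminus X_1}t_i(X_1,2)\le\sqrt m/\varepsilon$. The set $W=\{i\in I\setminus X_1:t_i(X_1,2)>\delta\}$ has at most $\varepsilon^2m$ elements. By (5) again, choose $X_2\subseteq W$ with $|X_2|\le k$ and $\sum_{i\in W\setminus X_2}t_i(X_2,2)\le\varepsilon\sqrt m$.

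Let $g_i(X,u)=\min\{\delta,t_i(X,u)\}$. For any $X\subseteq I$ and $u\ge0$, the vector $x=\max(2\cdot\mathbf 1_{X_1\cup X_2},u\mathbf 1_X)$ satisfies
$$\operatorname{cost}(x)\le4k+\varepsilon\sqrt m+u|X|+\sum_{i\in I}g_i(X,u).\tag{6}$$
Here we used $t_i(x)\le x_i$ on $X_1\cup X_2$, $t_i(x)\le t_i(X_2,2)$ on $W\setminus X_2$, and $t_i(x)\le g_i(X,u)$ on the rest of $I$.

**Step 4: A sharper form of (4).** Let $u_r=\delta+r\varepsilon$ for $r=1,\ldots,L+1$. For every $X$, we claim that some $r$ satisfies
$$u_r+\sum_{i\in X}g_i(X,u_r)\le1+2\varepsilon+\delta.\tag{7}$$
Otherwise, each set $\{(i,v):i\in X,\ 0\le v<g_i(X,u_r)\}$ has total length greater than $(L+2-r)\varepsilon$. Working down from $r=L+1$, choose pairwise disjoint subsets $Y_r$ of these sets, each of length $\varepsilon$. Map $(i,v)\in Y_r$ to $u_r\mathbf 1_X$ with its $i$th coordinate replaced by $v$. At this vector $H_i$ is rejected. For $l\in X$, the image measure satisfies
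$$\mu\{y_l\le z\}\le\min(z,\delta)+\varepsilon\,|\{r:u_r\le z\}|\le z .$$
Its mass is $1+\varepsilon$, which contradicts the lemma.

**Step 5: Choosing $X$.** Let $\xi_i$, $i\in I$, be independent Bernoulli variables with mean $q=m^{-1/2}$, and let $X=\{i:\xi_i=1\}$. For fixed $u$, write $g_i=g_i(X,u)$ and
$$\Delta(u)=\sum_{i\in I}(\xi_i-q)g_i.$$
The variable $g_i$ does not depend on $\xi_i$. For $l\ne i$, put $d_{il}=g_i(X\setminus\{l\},u)-g_i(X\cup\{l\},u)\in[0,\delta]$. Conditioning on all variables except $\xi_i$ and $\xi_l$ gives
$$\mathbb E[(\xi_i-q)(\xi_l-q)g_ig_l]=q^2(1-q)^2\,\mathbb E[d_{il}d_{li}]\le q\delta\cdot q(1-q)\,\mathbb E\,d_{il}.$$
By the Cauchy–Schwarz inequality,
$$\sum_{l\ne i}q(1-q)\,\mathbb E\,d_{il}=-\mathbb E\Big[g_i\sum_{l\ne i}(\xi_l-q)\Big]\le\delta\sqrt{mq}.$$
Adding the diagonal terms, we obtain
$$\mathbb E\,\Delta(u)^2\le\delta^2mq+\delta^2(mq)^{3/2}\le2\varepsilon^{-6}m^{-1/4}.$$

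Let $m$ exceed a bound that depends only on $\varepsilon$. Then $\delta\le\varepsilon$, and Chebyshev's inequality yields a set $X$ with $|X|\le(1+\varepsilon)\sqrt m$ and $|\Delta(u_r)|\le\varepsilon$ for every $r$. For the index $r$ in (7),
$$u_r|X|+\sum_{i\in I}g_i(X,u_r)\le\sqrt m\Big\{(1+\varepsilon)u_r+\sum_{i\in X}g_i(X,u_r)+\varepsilon\Big\}\le(1+O(\varepsilon))\sqrt m .$$
By (6), $\operatorname{cost}(x)\le(1+O(\varepsilon))\sqrt m$, uniformly in $R$, $\alpha$ and $I$. Hence $\limsup\kappa_m/\sqrt m\le1$.

**Step 6: The lower bound.** Rule (2) is monotone. To check its FWER, let $|T|=n\geq1$, and put
$$z=\frac{2\theta}{1+n^2/m},\qquad f(v)=(z-v)_++\frac1m\big(nz-(v-\theta)_+\big)_+ .$$
If some $i\in T$ is rejected, then
$$\sum_{l\in T}f(p_l)\ge z\Big(1+\frac{n^2}m\Big)-p_i-\frac1m\sum_{l\in T}(p_l-\theta)_+\ge\theta .$$
The function $f$ is nonnegative and nonincreasing, with $\int_0^\infty f=z\theta(1+n/m)$. By Markov's inequality, the error probability is at most
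$$nz\Big(1+\frac nm\Big)=\frac{2\theta n(m+n)}{m+n^2}\le\theta(1+\gamma)=\alpha,\qquad\gamma=\sqrt{m+1}.$$
The inequality holds because $(1+\gamma)(m+n^2)-2n(m+n)=(\gamma-1)(n-\gamma-1)^2$.

Suppose that a mixture with budget less than 1 dominates (2), and let $a_1,\ldots,a_m$ be its local sizes for $I=V$. For small $\eta>0$, the point $p_i=a_i+\eta$ lies in no local rejection region. By (1), rule (2) rejects nothing there. With $S=\sum_l(p_l-\theta)_+$, this gives $\min(p_i,\theta)\ge\theta-S/m$ for every $i$. Therefore
$$\sum_ip_i=\sum_i\min(p_i,\theta)+S\ge m\theta=(\gamma-1)\alpha .$$
Letting $\eta\to0$ shows that every dominating mixture has budget at least $\min\{1,(\gamma-1)\alpha\}$. Taking $\alpha$ small gives $\kappa_m\ge\sqrt{m+1}-1$. $\square$

### A.3 Proof of Theorem 2.3

Steps 1–3 prove part (a), and Step 4 proves part (b).

**Step 1: The local tests.** Let $R$ be single-pass with $\mathrm{FWER}(R)\le\alpha$. Fix $I$, and put
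$$\beta=6\alpha\sqrt{(1+\log s)/m},\qquad c=8\alpha,\qquad\psi(u)=\frac cu\,\mathbf 1\{u\le c\},$$
with $\psi(0)=\infty$ and $0\cdot\infty=0$. We visit the families with $I_j\ne\emptyset$ in order and label each *light* or *heavy*. Each heavy family $l$ will receive weights $w_i\geq0$, $i\in I_l$, that sum to 1. They define the region
$$G_l=\Big\{p_{I_l}:\sum_{i\in I_l}w_i\psi(p_i)\ge1\Big\}.$$
This is a truncated weighted harmonic-mean test, of the kind studied by Vovk et al. (2022).

At family $j$, let
$$E_j=\{p:\ R(p)\cap I_j\ne\emptyset,\ \ p_{I_l}\notin G_l\text{ for every heavy } l<j\},$$
and let $O_j$ be the projection of $E_j$ on the coordinates in $I_j$. The set $O_j$ is closed under lowering coordinates. As a projection of a Borel set, it is universally measurable. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), the projection from $E_j$ onto $O_j$ has a universally measurable right inverse. Every finite measure on $O_j$ can therefore be lifted to $E_j$. In particular, Lemma A.1 with $T=I_j$ shows that $O_j$ has size at most $\alpha$.

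If $O_j$ has size at most $\beta$, call $j$ light and set $D_j(I)=O_j$.

Otherwise, call $j$ heavy. Some law of valid $p$-values gives $O_j$ probability greater than $\beta$. Restrict this law to $O_j$, scale it to mass $\beta$, and lift it to $E_j$. Then set all coordinates in later families to 1, which preserves membership in $E_j$ because $R$ is single-pass. This gives a measure $\mu_j$ on $E_j$ of mass $\beta$, with $\mu_j\{p_i\le u\}\le u$ for $i\in I_j$.

Let $o_j(p)$ be the first element of $R(p)\cap I_j$ in a fixed ordering. Define
$$w_i=\mu_j\{o_j=i\}/\beta\quad(i\in I_j),\qquad D_j(I)=O_j\cup G_j .$$

If $R(p)\cap I_j\ne\emptyset$, then either $p\in E_j$ or $p_{I_l}\in G_l$ for an earlier heavy family $l$. Thus (1) holds. The choices at family $j$ can be made as functions of $I_1,\ldots,I_j$ alone, so the resulting mixture is single-pass.

**Step 2: There are few heavy families.** Suppose that there are $r\geq1$ heavy families, and put $A=r\beta$. For heavy $l$ and $i\in I_l$, let
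$$\lambda_i=\sum_{j>l,\ j\text{ heavy}}\int\psi(p_i)\,d\mu_j .$$
Each of these measures $\mu_j$ is concentrated where $p_{I_l}\notin G_l$, so $\sum_{i\in I_l}w_i\lambda_i\le A$. Let $T$ consist of all $i\in I_l$, for heavy $l$, such that $\lambda_i\le2A$. By Markov's inequality, $T$ carries at least half of the weight in each heavy family.

Let $\mu$ be the sum, over heavy $j$, of the restrictions of $\mu_j$ to $\{o_j\in T\}$. It has mass at least $A/2$ and is concentrated on $\{R(p)\cap T\ne\emptyset\}$. For $i\in T\cap I_l$ and $u<1$, the contributions to $\mu\{p_i\le u\}$ are as follows.

- Families before $l$ contribute nothing, because their measures have $p_i=1$.
- Family $l$ contributes at most $u$.
- Families after $l$ together contribute at most $\lambda_iu/c\le2Au/c$ if $u\le c$, and at most $A\le Au/c$ if $u>c$.

Lemma A.1 therefore applies to $\mu/(1+2A/c)$, and it gives
$$A/2\le\alpha(1+2A/c)=\alpha+A/4 .$$
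Hence $A\le4\alpha$, that is, $r\le4\alpha/\beta$.

**Step 3: The budget.** On $G_l$ we have $\sum_i\min\{1,w_i\psi(p_i)\}\ge1$, and each summand is nonincreasing in $p_i$. By Markov's inequality, the size of $G_l$ is at most
$$\sum_{i:\,w_i>0}\int_0^c\min\{1,w_ic/u\}\,du=c\sum_{i:\,w_i>0}w_i\Big(1+\log\frac1{w_i}\Big)\le8\alpha(1+\log s).$$
Each heavy region $D_l(I)$ thus has size at most $9\alpha(1+\log s)$. Consequently,
$$\sum_je_j(I)\le m\beta+\frac{36\alpha^2(1+\log s)}{\beta}=12\alpha\sqrt{m(1+\log s)} .$$

**Step 4: The relaxed gate.** Algorithm 2.1 is monotone and single-pass. Consider the first $2d$ true designated hypotheses, or all of them if there are fewer. The probability of rejecting one of these is at most $2d\cdot\alpha/(4d)=\alpha/2$. A later true null can be rejected only if more than $d$ of these $2d$ hypotheses have $p$-values at most $\alpha/4$. By Markov's inequality, this has probability at most $\alpha/2$. The FWER is therefore at most $\alpha$.

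Suppose that a mixture with budget less than 1 dominates the algorithm. Let $a_1,\ldots,a_m$ be its local sizes for the set $I$ of designated hypotheses. By (1), the algorithm rejects nothing at $p_j=a_j+\eta$ for small $\eta>0$.

If at least $d$ of the $a_j$ are at least $\alpha/4$, then $\sum_ja_j\ge d\alpha/4$. Otherwise, the algorithm never stops when $\eta$ is small. Every $a_j$ must then be at least $\alpha/(4d)$, so $\sum_ja_j\ge m\alpha/(4d)$. For $d=\lfloor\sqrt m\rfloor$, both bounds are at least $\lfloor\sqrt m\rfloor\,\alpha/4$. $\square$

## References

Bretz, F., Maurer, W., Brannath, W. and Posch, M. (2009). A graphical approach to sequentially rejective multiple test procedures. *Statistics in Medicine* 28, 586–604.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42, 488–499.

Dmitrienko, A., Kordzakhia, G. and Tamhane, A. C. (2011). Multistage and mixture parallel gatekeeping procedures in clinical trials. *Journal of Biopharmaceutical Statistics* 21, 726–747.

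Dmitrienko, A., Offen, W. W. and Westfall, P. H. (2003). Gatekeeping strategies for clinical trials that do not require all primary effects to be significant. *Statistics in Medicine* 22, 2387–2400.

Dmitrienko, A. and Tamhane, A. C. (2011). Mixtures of multiple testing procedures for gatekeeping applications in clinical trials. *Statistics in Medicine* 30, 1473–1488.

Dmitrienko, A. and Tamhane, A. C. (2013). General theory of mixture procedures for gatekeeping. *Biometrical Journal* 55, 402–419.

Dmitrienko, A., Tamhane, A. C., Wang, X. and Chen, X. (2006). Stepwise gatekeeping procedures in clinical trial applications. *Biometrical Journal* 48, 984–991.

Dmitrienko, A., Tamhane, A. C. and Wiens, B. L. (2008). General multistage gatekeeping procedures. *Biometrical Journal* 50, 667–677.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25, 569–590.

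Goeman, J. J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Annals of Statistics* 49, 1218–1238.

Goeman, J. J. and Solari, A. (2010). The sequential rejection principle of familywise error control. *Annals of Statistics* 38, 3782–3810.

Gordon, A. Y. and Salzman, P. (2008). Optimality of the Holm procedure among general step-down multiple testing procedures. *Statistics & Probability Letters* 78, 1878–1884.

Hommel, G., Bretz, F. and Maurer, W. (2007). Powerful short-cuts for multiple testing procedures with special reference to gatekeeping strategies. *Statistics in Medicine* 26, 4063–4073.

Hommel, G. and Kropf, S. (2005). Tests for differentiation in gene expression using a data-driven order or weights for hypotheses. *Biometrical Journal* 47, 554–562.

Immorlica, N., Mahdian, M. and Mirrokni, V. S. (2008). Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms* 4(2).

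Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Qiu, Z., Guo, W. and Sarkar, S. (2016, revised 2026). A family-level graphical gatekeeping procedure with iterative retesting. arXiv:1611.03439.

Qiu, Z., Yu, L. and Guo, W. (2018). A graphical framework for testing hierarchically structured hypothesis families. arXiv:1812.00250.

Romano, J. P., Shaikh, A. and Wolf, M. (2011). Consonance and the closure method in multiple testing. *International Journal of Biostatistics* 7(1).

Rüger, B. (1978). Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika* 25, 171–178.

Ruzsa, I. Z. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai* 18, 939–945.

Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. *Annals of Statistics* 50, 351–375.

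Westfall, P. H. and Krishen, A. (2001). Optimally weighted, fixed sequence and gatekeeper multiple testing procedures. *Journal of Statistical Planning and Inference* 99, 25–40.
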